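# Optimal Rates for Variational Inequalities with Monotone Operators on Domains Given by Linear Minimization Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convex domains are hard to project on but have a cheap Linear Minimization Oracle (LMO). For variational inequalities with monotone operators on such domains, Juditsky and Nemirovski obtained accuracy $O(1/\sqrt N)$ in $N$ calls to the LMO, using a Fenchel-type representation of the operator. We sharpen this bound to $\sigma(O(1/\sqrt N))$, where $\sigma$ is a *modulus* of the operator. The modulus is at most linear for every bounded monotone operator and at most quadratic for cocoercive ones. For the latter we obtain the rate $O(1/N)$ on an arbitrary convex compact domain, without gradient structure or strong monotonicity. The representation can be replaced by values of the operator on a simple set containing the domain. For moduli of power type $r^{1+\nu}$, $0<\nu\le1$, such values also yield *strong* solutions at the same rate, with no knowledge of the modulus. In high Euclidean dimension, our rate is optimal among deterministic methods for every modulus. If the operator may be evaluated only at feasible points, the optimal number of LMO calls is squared.

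## 1 Introduction

An LMO for a convex compact set $X$ returns a minimizer over $X$ of a given linear form. For the nuclear norm ball this takes one pair of singular vectors, while a projection may take all of them. With $N$ calls to an LMO, the Conditional Gradient algorithm minimizes a smooth convex function within accuracy $O(1/N)$ [13]. For variational inequalities (v.i.'s) with monotone operators, the basic result is due to Juditsky and Nemirovski [15]. They associate a dual v.i. with a Fenchel-type representation of the operator, and convert accuracy certificates for the dual into solutions of the original v.i. This gives the rate $O(1/\sqrt N)$.

Later methods for general domains have the same rate. They cover affine operators [6], Lipschitz operators [11] and nonsmooth saddle point problems [8]. The plain Conditional Gradient iteration is known to converge for $C^1$ monotone operators [12]. The exponent $1/2$ cannot be improved for all monotone operators at once [16, 8]. The faster rates we know of for non-gradient operators use special domains, such as polytopes, or some form of strong monotonicity [9, 10, 21]. In particular, we know of no bound better than $O(1/\sqrt N)$ on general domains for *cocoercive* operators. This class contains the gradients of smooth convex functions and all operators $I-T$ with nonexpansive $T$.

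We show that the attainable rate is governed by one function $\sigma$ attached to the operator. When $X$ lies in the Euclidean ball of radius $R$ centered at the origin, our results are as follows.

- $N$ calls to the LMO and $N$ values of the operator on the ball give a weak solution of accuracy $\sigma(5R/\sqrt N)$. For an $L$-cocoercive operator, the accuracy is $9LR^2/(2N+2)$. Similar bounds hold for Fenchel-type representations and for non-Euclidean norms (Theorem 1).
- When $\sigma(r)\le Hr^{1+\nu}$ with $0<\nu\le1$, the rate $O(N^{-(1+\nu)/2})$ also holds for the strong gap, and neither $H$ nor $\nu$ need be known (Theorem 2). In [15], a certificate for the original v.i. is obtained only for skew-symmetric operators.
- For every modulus, the optimal accuracy after $N$ calls to the LMO is of order $\sigma(R/\sqrt N)$. It is of order $\sigma(R/N^{1/4})$ for methods that evaluate the operator only on $X$ (Theorem 3 and Proposition 2). Thus, unlike in smooth minimization, the rate $O(1/N)$ for cocoercive operators requires leaving the domain.

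Several ingredients come from earlier work. For gradient fields, the link between Conditional Gradient and strong convexity of the dual problem is due to Bach [4]; see also Abernethy and Wang [1]. Auxiliary iterates in a simple set containing $X$ are used in [23, 3, 8]. We also use dual averaging [18], the retention of a strong monotonicity term in gap estimates [20], and the idea of treating nonsmoothness as inexact smoothness [19]. The sources for Sections 5 and 6 are indicated there.

Section 2 recalls the accuracy measures and the theorem of [15]. Section 3 introduces the modulus and its calculus, and Section 4 presents the main result. Section 5 deals with strong solutions, Section 6 with lower bounds, and Section 7 with a matrix recovery example. The longer proofs are in the appendix.

## 2 Preliminaries

**Accuracy measures.** Let $X$ be a nonempty convex compact subset of a Euclidean space $E$, and let $\Phi:X\to E$ be monotone. The weak and strong gaps of $x\in X$ in the v.i. $\mathrm{VI}(\Phi,X)$ are
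$$
\epsilon_{\rm vi}(x|\Phi,X)=\sup_{z\in X}\langle\Phi(z),x-z\rangle,\qquad
\mathrm{Gap}(x|\Phi,X)=\max_{z\in X}\langle\Phi(x),x-z\rangle .
$$
By monotonicity, $\epsilon_{\rm vi}\le\mathrm{Gap}$. The strong gap is computed by one evaluation of $\Phi$ and one call to the LMO. For convex-concave saddle point problems, it also bounds the duality gap.

**Strong convexity.** Let $f$ be strongly convex on a convex set, with constant $c$ with respect to a norm $\|\cdot\|$, and let $\bar y$ be its minimizer. Then $f(y)\ge f(\bar y)+\frac c2\|y-\bar y\|^2$. Hence, with $\|\cdot\|_*$ the conjugate norm,
$$
f(y)+\langle\xi,y\rangle\ge f(\bar y)+\langle\xi,\bar y\rangle-\frac{\|\xi\|_*^2}{2c}\qquad\text{for all }y,\xi. \tag{1}
$$

**The theorem of Juditsky and Nemirovski.** Let $F$ be a Euclidean space, $Y\subset F$ a nonempty closed convex set, and $y\mapsto Ay+a$ an affine map from $F$ to $E$. We denote by $x(y)$ the minimizer of $\langle Ay+a,\cdot\rangle$ over $X$ returned by the LMO. A *Fenchel-type representation* of $\Phi$ on $X$ is given by a monotone $G:Y\to F$ and points $y(x)\in Y$ such that
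$$
\Phi(x)=Ay(x)+a,\qquad \langle A^*x-G(y(x)),y(x)-y\rangle\ge0\quad\forall x\in X,\ y\in Y. \tag{2}
$$
Theorem 1 of [15] states that for $y_t\in Y$, $x_t=x(y_t)$ and weights $\lambda_t\ge0$ with unit sum,
$$
\epsilon_{\rm vi}\Big(\sum_t\lambda_tx_t\,\Big|\,\Phi,X\Big)\le\sup_{z\in X}\sum_t\lambda_t\langle G(y_t)-A^*x_t,\,y_t-y(z)\rangle. \tag{3}
$$
After $N$ steps of Mirror Descent, the right-hand side is $O(1/\sqrt N)$.

## 3 Moduli of Monotone Operators

### 3.1 Outline

The proof of (3) discards the nonnegative terms $\langle G(y_t)-A^*z,y_t-y(z)\rangle$. If these terms grow with $\|y_t-y(z)\|$, they offset the contribution of distant points $y(z)$, and the dual v.i. has to be treated accurately only on a small scale. The modulus measures this growth. It depends only on the graph of a monotone relation, so it applies whether we evaluate the relation in the direction $y\mapsto G(y)$ or in the opposite one.

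### 3.2 The construction

#### 3.2.1 Situation

We equip $F$ with a norm $\|\cdot\|$ and consider an operator $\Phi(x)=Ay(x)+a$ given in one of two ways.

**Fenchel case.** Relation (2) holds, we can evaluate $G$, and $\|G(y)-A^*x(y)\|_*\le M$ on $Y$ for some $M>0$. This is the setting of [15]. We put $\Omega=0$ and
$$
\Gamma=\{(u,g)\in F\times Y:\ \langle u-G(g),g-y\rangle\ge0\ \ \forall y\in Y\}.
$$
This set contains all pairs $(G(g),g)$, and any two of its elements satisfy
$$
\langle u-u',g-g'\rangle\ge\langle G(g)-G(g'),g-g'\rangle\ge0. \tag{4}
$$

**Black Box case.** Here $Y=F$ and $y(x)=\Theta(A^*x)$, where $\Theta:U\to F$ is a monotone operator that we can evaluate on a convex compact set $U\supset A^*X$. The number $M>0$ bounds the $\|\cdot\|_*$-diameter of $U$. We are given a continuous function $\omega:U\to[0,\Omega^2/2]$ that is strongly convex with constant 1 with respect to $\|\cdot\|_*$. We put $\Gamma=\{(u,\Theta(u)):u\in U\}$.

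In both cases $\Gamma$ is a monotone relation containing $(A^*z,y(z))$ for every $z\in X$.

We also fix a *proximity function* $V_g(y)$, $g,y\in Y$. It is continuous and strongly convex in $y$, with constant 1 with respect to $\|\cdot\|$, and satisfies $V_g(y)\ge V_g(g)=0$. Consequently $V_g(y)\ge\frac12\|y-g\|^2$. The Bregman distance of any proximal setup for $Y$ qualifies. We call $V$ *$\kappa$-regular*, $\kappa\ge1$, if $V_g(y)\le\frac\kappa2\|y-g\|^2$. For the $\ell_p$ and Schatten $p$-norms with $1<p\le2$, one can take $V_g(y)=\frac\kappa2\|y-g\|^2$ with $\kappa=1/(p-1)$ [5].

The *standard setup* is the Black Box case with $F=E$, $A=I$, $a=0$, the Euclidean norm, and
$$
U=B_R=\{u:\|u\|\le R\},\qquad \omega(u)=\tfrac12\|u\|^2,\qquad V_g(y)=\tfrac12\|y-g\|^2 .
$$
Here $\Phi=\Theta$ is any monotone operator on $B_R$, and $M=2R$, $\Omega=R$, $\kappa=1$.

#### 3.2.2 The modulus

The *modulus* is the function
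$$
\sigma(r)=\sup\big\{r\|g-g'\|-\langle u-u',g-g'\rangle:\ (u,g),(u',g')\in\Gamma\big\},\qquad r\ge0. \tag{5}
$$
It takes values in $[0,+\infty]$, is convex and nondecreasing, and vanishes at $0$.

**Lemma 1.** *(i) For every positive integer $k$, $\sigma(kr)\le k^2\sigma(r)$.*

*(ii) If $r,\epsilon>0$ and $\sigma(r)\le\epsilon$, then any two elements of $\Gamma$ satisfy*
$$
\langle u-u',g-g'\rangle\ge\frac{r^2}{4\epsilon}\|g-g'\|^2-\frac\epsilon4. \tag{6}
$$

**Proof.** (i) Join $(u',g')$ to $(u,g)$ by pairs $(u_i,g_i)\in\Gamma$, $0\le i\le k$, as follows. In the Black Box case, take $u_i$ equally spaced on $[u',u]$. In the Fenchel case, (4) allows us to assume $u=G(g)$ and $u'=G(g')$; take $g_i$ equally spaced on $[g',g]$ and $u_i=G(g_i)$. In both cases
$$
\tfrac1k\langle u-u',g-g'\rangle=\sum_{i=1}^k\langle u_i-u_{i-1},g_i-g_{i-1}\rangle\ge\sum_{i=1}^k\big[r\|g_i-g_{i-1}\|-\sigma(r)\big]\ge r\|g-g'\|-k\sigma(r).
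$$
Multiplying by $k$ proves (i).

(ii) Let $s=\|g-g'\|$. By (i) and monotonicity, for every integer $k\ge0$,
$$
\langle u-u',g-g'\rangle\ge krs-k^2\epsilon=\frac{r^2s^2}{4\epsilon}-\epsilon\Big(k-\frac{rs}{2\epsilon}\Big)^2 .
$$
Take $k$ nearest to $rs/(2\epsilon)$. $\square$

### 3.3 Calculus of moduli

**Bounded operators.** If $\|g-g'\|\le D$ on $\Gamma$, then $\sigma(r)\le Dr$. In the Fenchel case, $D$ can be the diameter of $Y$.

**Cocoercive operators.** We call $\Gamma$ (and $\Theta$) *$L$-cocoercive* if $\|g-g'\|^2\le L\langle u-u',g-g'\rangle$ on $\Gamma$. The functions $s^2/L$ and $Lr^2/4$ are conjugate, so
$$
\Gamma\text{ is $L$-cocoercive}\iff\sigma(r)\le Lr^2/4\ \text{ for all }r\ge0 .
$$
In the Fenchel case, this means that $G$ is strongly monotone with constant $1/L$.

**Intermediate growth.** Let $\Theta$ be strongly monotone with constant $\gamma$ with respect to $\|\cdot\|_*$, and let $\|\Theta(u)-\Theta(u')\|\le H\|u-u'\|_*^\tau$ with $0<\tau\le1$. Then
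$$
\sigma(r)\le\sup_{s\ge0}[rHs^\tau-\gamma s^2]\le\gamma^{-\tau/(2-\tau)}(Hr)^{2/(2-\tau)} .
$$

**Operations.** The following rules for the Black Box case are immediate from (5). The modulus of $\sum_i\lambda_i\Theta_i$, $\lambda_i>0$, is at most $\sum_i\lambda_i\sigma_i$. The modulus of $h\mapsto Q^*\Theta(Qh+q)$ is at most $\sigma(\|Q^*\|r)$, where $\|Q^*\|$ is the operator norm.

## 4 Main result

We first restore the terms missing from (3). We also allow the LMO to be called at a point $y_t$ different from the point $g_t$ where $\Gamma$ is sampled.

**Proposition 1.** *Let $(u_t,g_t)\in\Gamma$, $y_t\in Y$ and $x_t=x(y_t)$. Let $\lambda_t\ge0$ sum to 1, and put $\widehat x=\sum_t\lambda_tx_t$. For every $z\in X$, with $u=A^*z$ and $g=y(z)$,*
$$
\langle\Phi(z),\widehat x-z\rangle\le\sum_t\lambda_t\Big[\langle u_t-A^*x_t,y_t-g\rangle+\langle g_t-y_t,u_t-u\rangle-\langle u_t-u,g_t-g\rangle\Big]. \tag{7}
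$$

**Proof.** Since $\langle Ay_t+a,x_t-z\rangle\le0$ and $\Phi(z)=Ag+a$,
$$
\langle\Phi(z),x_t-z\rangle\le\langle g-y_t,A^*x_t-u\rangle=\langle u_t-A^*x_t,y_t-g\rangle+\langle g-y_t,u_t-u\rangle .
$$
Substitute $g-y_t=(g_t-y_t)-(g_t-g)$ in the last term and average over $t$. $\square$

Taking $g_t=y_t$ and $u_t=G(y_t)$ and dropping the last term gives (3). Keeping that term leads to our main result.

**Theorem 1.** *In either case of Section 3.2.1, run $N$ steps of the algorithm of Section 4.1 with parameter $\mu>0$. This takes $N$ calls to the LMO and $N$ evaluations of $G$ or $\Theta$, and yields $\widehat x^N\in X$ with*
$$
\epsilon_{\rm vi}(\widehat x^N|\Phi,X)\le\frac{2M^2+\Omega^2}{\mu(N+1)}+\delta(\mu),\qquad
\delta(\mu)=\sup_{(u,g),(u',g')\in\Gamma}\big[\mu V_g(g')-\langle u-u',g-g'\rangle\big]. \tag{8}
$$
*Assume in addition that $V$ is $\kappa$-regular, and put $\mathcal R=\sqrt{\tfrac83\kappa(2M^2+\Omega^2)}$.*

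*(i) For every $\epsilon>0$, the choice $\mu=\mathcal R^2/(2\kappa\epsilon N)$ ensures that*
$$
\sigma\big(\mathcal R/\sqrt N\big)\le\epsilon\quad\Longrightarrow\quad\epsilon_{\rm vi}(\widehat x^N|\Phi,X)\le\epsilon. \tag{9}
$$

*(ii) If $\Gamma$ is $L$-cocoercive, the choice $\mu=2/(\kappa L)$ ensures that for all $N$*
$$
\epsilon_{\rm vi}(\widehat x^N|\Phi,X)\le\frac{\kappa L(2M^2+\Omega^2)}{2(N+1)}. \tag{10}
$$

The proof is in Section A.1. In the Fenchel case with $\overline V=\sup V<\infty$, the crude estimate $\delta(\mu)\le\mu\overline V$ and the best $\mu$ give $2M\sqrt{2\overline V/N}$. This is the Mirror Descent bound of [15], with the size of $Y$ measured by twice its Bregman diameter $\sqrt{2\overline V}$. The rate in (9) is strictly faster whenever $\sigma(r)=o(r)$ as $r\to0$.

### 4.1 The algorithm

The algorithm maintains the functions
$$
\Lambda_t(y)=\sum_{s=1}^ts\big[\langle u_s-A^*x_s,y\rangle+\mu V_{g_s}(y)\big],\qquad
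\Pi_t(u)=\sum_{s=1}^ts\langle g_s-y_s,u\rangle+\frac t\mu\,\omega(u),
$$
with $\Lambda_0=\Pi_0=0$. The second is used only in the Black Box case. Step $t=1,2,\dots$ starts as follows.

- *Fenchel case:* choose $y_t\in\operatorname{Argmin}_Y\Lambda_{t-1}$, and set $g_t=y_t$ and $u_t=G(y_t)$.
- *Black Box case:* set
$$
u_t=\operatorname*{argmin}_U\,[\Pi_{t-1}+\omega/\mu],\qquad g_t=\Theta(u_t),\qquad y_t=\operatorname*{argmin}_Y\,[\Lambda_{t-1}+t\mu V_{g_t}] .
$$

In both cases we then call the LMO to get $x_t=x(y_t)$. The output is
$$
\widehat x^N=\frac1{W_N}\sum_{t=1}^Nt\,x_t,\qquad W_t=\frac{t(t+1)}2 .
$$
The auxiliary minimizations need no oracle calls. When $V$ is a Bregman distance, each of them is a single prox-mapping on $Y$ or $U$.

### 4.2 Intermediate summary

In the standard setup, the recurrence is explicit:
$$
u_t=\mathrm{Proj}_{B_R}\Big(\frac\mu t\sum_{s<t}s\,(y_s-\Phi(u_s))\Big),\qquad
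y_t=\frac1{W_t}\Big[\sum_{s\le t}s\,\Phi(u_s)+\frac1\mu\sum_{s<t}s\,(x_s-u_s)\Big],\qquad x_t=x(y_t).
$$
Here $\mathcal R=\sqrt{24}\,R<5R$, and Theorem 1 together with Section 3.3 gives the following.

**Corollary 1.** *In the standard setup, with $\mu$ chosen as in Theorem 1, the following bounds hold for every nonempty convex compact $X\subset B_R$.*

| Monotone operator on $B_R$ | Bound on $\epsilon_{\rm vi}(\widehat x^N\mid\Phi,X)$ |
|---|---|
| range of diameter at most $D$ | $5DR/\sqrt N$ |
| $L$-cocoercive | $9LR^2/(2N+2)$ |
| sum of two operators of these types | $6LR^2/N+5DR/\sqrt N$ |
| $\sigma(r)\le Hr^{1+\nu}$ | $H(5R)^{1+\nu}N^{-(1+\nu)/2}$ |

## 5 Modifications in the Black Box case

Theorem 1 bounds the weak gap, which is usually hard to compute, and tuning $\mu$ requires a bound on $\sigma$. We now remove both limitations.

### 5.1 Situation

Consider the Black Box case with a $\kappa$-regular $V$. For $0<\theta\le1$ and $c\in(1-\theta)U$, the operator $u\mapsto\Theta(c+\theta u)$ is monotone on $U$. Denote its modulus by $\sigma_{c,\theta}$. We assume that for some $\nu\in(0,1]$ and some nondecreasing function $\bar\sigma$,
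$$
\sigma_{c,\theta}(r)\le\theta^\nu\bar\sigma(r)\qquad\text{for all }c,\theta,r. \tag{11}
$$
By (5), $\sigma_{c,\theta}(r)\le\sigma(\theta r)/\theta$. Hence (11) holds with $\bar\sigma(r)=Hr^{1+\nu}$ whenever $\sigma(r)\le Hr^{1+\nu}$. It also holds with $\bar\sigma(r)=HM^\nu r$ if $\Theta$ is Hölder continuous with exponent $\nu$ and constant $H$. The condition passes to sums of operators, with the smallest of the exponents.

### 5.2 Strategy

We solve the v.i. in the weak sense on a sequence of shrinking homothetic copies of $X$. Such copies underlie the contracting-point methods for convex minimization [7]. The use of progressively cheaper stages to strengthen an accuracy measure resembles recursive regularization [2, 14].

**Lemma 2.** *Let $v_0,\dots,v_m\in X$. Put $c_0=0$, $c_{k+1}=c_k+2^{-k-1}v_k$, and $\Phi_k(x)=\Phi(c_k+2^{-k}x)$ for $x\in X$. Then $\bar x=c_m+2^{-m}v_m$ belongs to $X$, and*
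$$
\mathrm{Gap}(\bar x|\Phi,X)\le\sum_{k=0}^{m-1}\epsilon_{\rm vi}(v_k|\Phi_k,X)+\mathrm{Gap}(v_m|\Phi_m,X).
$$

**Proof.** By induction $c_k\in(1-2^{-k})X$, so $\Phi_k$ is well defined. Define points of $X$ by $z_m=v_m$ and $z_k=\frac12(v_k+z_{k+1})$ for $k<m$. Then $c_k+2^{-k}z_k$ does not depend on $k$ and equals $\bar x$. Thus $z_0=\bar x$ and $\Phi_k(z_k)=\Phi(\bar x)$ for all $k$. Since $z_k-z_{k+1}=v_k-z_k$, every $z\in X$ satisfies
$$
\langle\Phi(\bar x),\bar x-z\rangle=\sum_{k<m}\langle\Phi_k(z_k),v_k-z_k\rangle+\langle\Phi_m(v_m),v_m-z\rangle .
$$
Each term is bounded by the corresponding gap. $\square$

**The construction.** Given $\epsilon>0$, we perform rounds indexed by $m=1,2,4,\dots$. In round $m$, we compute $v_0,\dots,v_m$ in turn. The point $v_k$ is the output of the algorithm of Section 4.1 applied to $\mathrm{VI}(\Phi_k,X)$, that is, to the operator $\Theta_k(u)=\Theta(A^*c_k+2^{-k}u)$. The algorithm is tuned as in Theorem 1(i), with
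$$
N_k=\Big\lceil\frac{m^2}{(k+1)^2}\Big\rceil,\qquad\epsilon_k=\frac\epsilon{(k+1)(k+2)}
$$
in the roles of $N$ and $\epsilon$. At the end of the round we compute $\mathrm{Gap}(\bar x|\Phi,X)$, and stop if it is at most $\epsilon$. Neither $\nu$ nor $\bar\sigma$ is used.

### 5.3 Complexity analysis

**Theorem 2.** *Assume (11), and put $C_\nu=\max_{k=0,1,\dots}(k+1)^3(k+2)2^{-k\nu}$, so that $C_1<48$. Let $r>0$ satisfy $C_\nu\bar\sigma(r)\le\epsilon$. Then the procedure returns $\bar x\in X$ with $\mathrm{Gap}(\bar x|\Phi,X)\le\epsilon$ after at most*
$$
27\max\{1,\mathcal R^2/r^2\}
$$
*calls to the LMO and as many evaluations of $\Theta$.*

The proof is in Section A.2. For an $L$-cocoercive $\Theta$, the number of calls is $O(1+L\mathcal R^2/\epsilon)$. For $\sigma(r)\le Hr^{1+\nu}$, it is $O(1+\mathcal R^2(C_\nu H/\epsilon)^{2/(1+\nu)})$.

## 6 Lower complexity bounds

We work in $\mathbf R^n$ with the Euclidean norm. Call a function $\bar\sigma:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, vanishes exactly at $0$, and satisfies $\bar\sigma(kr)\le k^2\bar\sigma(r)$ for all positive integers $k$. By Lemma 1, every finite nonzero modulus is admissible.

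An *instance* consists of a nonempty convex compact $X\subset B_R$, an LMO for $X$, and a monotone $\Phi:\mathbf R^n\to\mathbf R^n$ whose graph has modulus at most $\bar\sigma$. A *method* is a deterministic procedure that knows $n$, $R$ and $\bar\sigma$, calls the LMO and evaluates $\Phi$ finitely many times, and returns a point of $X$ on every instance. It is *feasible* if, on every instance, it evaluates $\Phi$ only at points of $X$.

**Theorem 3.** *Let $\bar\sigma$ be admissible, let $K\ge1$ be an integer, and let $n\ge2(K+1)^2$. Suppose that a method has one of the following properties:*

*(i) it makes at most $K$ calls to the LMO;*

*(ii) it makes at most $K$ evaluations of $\Phi$;*

*(iii) it is feasible and makes at most $K^2$ calls to the LMO.*

*Then on some instance its output satisfies*
$$
\epsilon_{\rm vi}(\widehat x|\Phi,X)\ge\tfrac1{36}\,\bar\sigma\big(R/\sqrt K\big).
$$

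The proof is in Section A.3. It uses resisting oracles [17], and (i) adapts the sparsity argument of [13, 16]. The domain in (iii) is a path of vertices, as in the recent lower bounds for online learning [22, 24]. There the losses change with time, whereas here they must come from one fixed operator with a prescribed modulus.

With $K$ calls of each kind, Theorem 1 gives accuracy $\bar\sigma(5R/\sqrt K)\le25\bar\sigma(R/\sqrt K)$. It is therefore optimal, up to an absolute constant, for both oracles at once. Since $\epsilon_{\rm vi}\le\mathrm{Gap}$, Theorem 2 is optimal for each modulus $Hr^{1+\nu}$, up to a factor depending on $\nu$. The operator used for (i) is known in advance and has a Fenchel-type representation with $M\le2R$, so (9) is also sharp in the Fenchel case.

Bound (iii) is attained by Mirror Prox with prox-mappings computed by Conditional Gradient, as in [11].

**Proposition 2.** *A feasible method with $O(K^2)$ calls to the LMO and $2K$ evaluations of $\Phi$ ensures $\epsilon_{\rm vi}(\widehat x|\Phi,X)\le11\,\bar\sigma(R/\sqrt K)$ on every instance.*

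The proof is in Section A.4. For $L$-cocoercive operators, small $\epsilon$ and large $n$, the optimal number of LMO calls is thus of order $LR^2/\epsilon$ in general, and of order $(LR^2/\epsilon)^2$ for feasible methods.

## 7 Illustration

Let $X$ be the unit nuclear norm ball. Suppose that an unknown $x_*\in X$ is observed through $b=\psi(\mathcal Ax_*)$, where $\|\mathcal Ax\|_2\le\|x\|_{\rm Fro}$ and $\psi$ is $L$-cocoercive. Then $x_*$ solves the v.i. on $X$ with operator
$$
\Phi(x)=\mathcal A^*[\psi(\mathcal Ax)-b].
$$
This operator is in general not a gradient field. It is not strongly monotone when $\mathcal A$ has a kernel, as in matrix completion.

We are in the Black Box case with $A=\mathcal A^*$, $\Theta=\psi-b$, and $U$ the unit Euclidean ball. By (10), computing $N$ leading singular pairs gives a matrix of rank at most $N$ with weak gap at most $9L/(2N+2)$. By Theorem 2, computing $O(1+L/\epsilon)$ pairs, with $L$ unknown, gives $\bar x$ with strong gap at most $\epsilon$. This point satisfies
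$$
\|\psi(\mathcal A\bar x)-b\|_2^2\le L\langle\Phi(\bar x),\bar x-x_*\rangle\le L\epsilon .
$$
The general bound for Lipschitz operators [11] is $O(L^2/\epsilon^2)$ pairs for the weak gap.

For the spectral norm fit problem of [15], the operator is skew-symmetric and its modulus on a ball is linear. There our rate coincides with theirs.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Put $\xi_t=u_t-A^*x_t$, so that $\|\xi_t\|_*\le M$. Fix $z\in X$, and let $(u,g)=(A^*z,y(z))\in\Gamma$.

**1°.** In both cases $y_t$ minimizes $\Lambda_{t-1}+t\mu V_{g_t}$ over $Y$; in the Fenchel case it minimizes each summand. This function is strongly convex with constant $\mu W_t$, and adding $t\langle\xi_t,\cdot\rangle$ to it gives $\Lambda_t$. By (1) and $t^2\le2W_t$,
$$
\min_Y\Lambda_t\ge\Lambda_t(y_t)-\frac{t^2M^2}{2\mu W_t}\ge\min_Y\Lambda_{t-1}+t\langle\xi_t,y_t\rangle+\frac{\mu t}2\|y_t-g_t\|^2-\frac{M^2}\mu .
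$$
Summing over $t\le N$ and using $\min_Y\Lambda_N\le\Lambda_N(g)$, we get
$$
\sum_tt\langle\xi_t,y_t-g\rangle\le\frac{NM^2}\mu+\mu\sum_ttV_{g_t}(g)-\frac\mu2\sum_tt\|y_t-g_t\|^2. \tag{12}
$$

**2°.** In the Black Box case, $u_t$ minimizes $\Pi_{t-1}+\omega/\mu$ over $U$. This function is strongly convex with constant $t/\mu$ with respect to $\|\cdot\|_*$, and adding $t\langle g_t-y_t,\cdot\rangle$ to it gives $\Pi_t$. By (1) and $\omega\ge0$,
$$
\min_U\Pi_t\ge\min_U\Pi_{t-1}+t\langle g_t-y_t,u_t\rangle-\frac{\mu t}2\|g_t-y_t\|^2 .
$$
Summing over $t$ and using $u\in U$, we get
$$
\sum_tt\langle g_t-y_t,u_t-u\rangle\le\frac{N\Omega^2}{2\mu}+\frac\mu2\sum_tt\|y_t-g_t\|^2. \tag{13}
$$
In the Fenchel case, both sides of (13) vanish.

**3°.** Substitute (12) and (13) into (7) with $\lambda_t=t/W_N$. The sums of squares cancel, leaving
$$
\langle\Phi(z),\widehat x^N-z\rangle\le\frac{N(2M^2+\Omega^2)}{2\mu W_N}+\sum_t\lambda_t\big[\mu V_{g_t}(g)-\langle u_t-u,g_t-g\rangle\big].
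$$
Since $(u_t,g_t)\in\Gamma$, this proves (8).

For (i), put $r=\mathcal R/\sqrt N$. Then $\mu\kappa/2=r^2/(4\epsilon)$, so (6) gives $\delta(\mu)\le\epsilon/4$. The first term in (8) is at most $2\kappa\epsilon(2M^2+\Omega^2)/\mathcal R^2=3\epsilon/4$.

For (ii), we have $\mu V_g(g')\le\|g-g'\|^2/L$, so $\delta(\mu)=0$. $\square$

### A.2 Proof of Theorem 2

Consider a round with $m\ge\mathcal R/r$, and let $\sigma_k$ be the modulus of $\Theta_k$. We have $\mathcal R/\sqrt{N_k}\le(k+1)r$. By Lemma 1(i) and (11),
$$
\sigma_k\big(\mathcal R/\sqrt{N_k}\big)\le(k+1)^2\sigma_k(r)\le(k+1)^22^{-k\nu}\bar\sigma(r)\le\epsilon_k,\qquad0\le k\le m .
$$
Theorem 1(i) therefore gives $\epsilon_{\rm vi}(v_k|\Phi_k,X)\le\epsilon_k$.

The last stage has $N_m=1$. In it, $y_1=g_1=\Theta_m(u_1)$ and $v_m=x(g_1)$. Let $g=\Theta_m(A^*v_m)$. For every $z\in X$,
$$
\begin{aligned}
\langle\Phi_m(v_m),v_m-z\rangle&\le\langle g-g_1,A^*(v_m-z)\rangle\le M\|g-g_1\|\\
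&\le2M\|g-g_1\|-\langle A^*v_m-u_1,g-g_1\rangle\le\sigma_m(2M).
\end{aligned}
$$
Since $2M\le\mathcal R$, we get $\mathrm{Gap}(v_m|\Phi_m,X)\le\epsilon_m$. Lemma 2 now gives $\mathrm{Gap}(\bar x|\Phi,X)\le\sum_k\epsilon_k\le\epsilon$, so the procedure stops in this round.

Consequently, the last round has $m\le\max\{1,2\mathcal R/r\}$. Including the stopping test, round $m$ makes at most $\frac{\pi^2}6m^2+m+2\le5m^2$ calls to each oracle. Since $m$ doubles between rounds, the total is at most $\frac{20}3\max\{1,4\mathcal R^2/r^2\}$. $\square$

### A.3 Proof of Theorem 3

**1°. Scaling.** For all $r,s>0$,
$$
\bar\sigma(s)\ge\bar\sigma(r)\min\{s/r,\ s^2/(4r^2)\}. \tag{14}
$$
For $s\ge r$ this follows from convexity. For $s<r$, take $k=\lceil r/s\rceil\le2r/s$ and use $\bar\sigma(r)\le\bar\sigma(ks)\le k^2\bar\sigma(s)$.

Let $T:\mathbf R^d\to\mathbf R^d$ be 1-cocoercive, with range of diameter at most 2. Let $Q$ be an $n\times d$ matrix with orthonormal columns, and let $\beta>0$. Put
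$$
\Phi(x)=\rho\,Q\,T(Q^*x/\beta),\qquad\rho=\frac{\bar\sigma(2\beta)}{4\beta}. \tag{15}
$$
With $r=2\beta$, this operator is cocoercive with constant $\rho/\beta=\bar\sigma(r)/r^2$, and its range has diameter at most $2\rho=\bar\sigma(r)/r$. By Section 3.3 and (14), its modulus is at most $\bar\sigma$.

**2°. Feasible points.** We use the following observation (cf. [22]). The history of a run is unchanged if $X$ is replaced by the convex hull of the LMO answers received so far. Hence the output of any method lies in this hull, and so does every evaluation point of a feasible method. Before the first LMO call, every singleton in $B_R$ is a possible domain, so no such point can be named.

**3°. Proof of (i).** In (15), let $Q=I$, let $T$ be the projection onto the unit ball, and let $\beta=R/(2\sqrt K)$. This operator is represented by $A=I$, $a=0$, $Y=B_\rho$ and $G(y)=\beta y/\rho$.

At the $t$-th LMO call, with linear form $\eta^t$, choose a unit vector $q_t$ orthogonal to $\eta^1,\dots,\eta^t$ and to $q_1,\dots,q_{t-1}$. Return the first minimizer of $\eta^t$ in the list $Rq_1,\dots,Rq_t$. If the method stops early, complete $q_1,\dots,q_K$ orthogonally to all the forms.

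The form $\eta^t$ vanishes at $q_t,\dots,q_K$ and at $0$. So all answers are valid for $X=\mathrm{conv}\{Rq_1,\dots,Rq_K,0\}$. By 2°, $\widehat x\in\mathrm{conv}\{Rq_1,\dots,Rq_K\}$, whence $\|\widehat x\|\ge R/\sqrt K=2\beta$. The point $z=\beta\widehat x/\|\widehat x\|$ belongs to $X$, and
$$
\langle\Phi(z),\widehat x-z\rangle=\rho(\|\widehat x\|-\beta)\ge\rho\beta=\tfrac14\bar\sigma(R/\sqrt K).
$$

**4°. The operator for (ii) and (iii).** Let $d=(K+1)^2$, and split $\mathbf R^d$ into $K+1$ blocks, each a copy of $\mathbf R\times\mathbf R^K$. Write $y=(p_j,w_j)_{j=1}^{K+1}$, and define
$$
Y=\Big\{y:\ \sum_jp_j=1,\ \ \|w_j\|\le p_j\ \ \forall j\Big\},\qquad G(p,w)=(p+2Sp,\,w),\qquad(Sp)_j=\sum_{i<j}p_i-\sum_{i>j}p_i .
$$
Since $S$ is skew-symmetric, $G$ is strongly monotone with constant 1. Let $T(u)$ be the unique $y\in Y$ such that
$$
\langle u-G(y),y-y'\rangle\ge0\qquad\forall y'\in Y. \tag{16}
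$$
By (4), $T$ is 1-cocoercive. For $y,y'\in Y$,
$$
\|y-y'\|^2\le\sum_j\big[(p_j-p_j')^2+(p_j+p_j')^2\big]\le4 .
$$
Thus $T$ meets the requirements of 1°.

**Lemma 3.** *Let $u=(\alpha_j,\zeta_j)_j$ and $T(u)=(p_j,w_j)_j$.*

*(a) Each $w_j$ is a multiple of $\zeta_j$.*

*(b) If $i<j$, $\alpha_i+\|\zeta_i\|\ge0$, and block $j$ of $u$ vanishes, then block $j$ of $T(u)$ vanishes.*

*(c) Let $\bar z$ have $\alpha_1=\dots=\alpha_K=-4$, $\alpha_{K+1}=-1$ and all $\zeta_j=0$. Then $T(\bar z)$ has $p_{K+1}=1$ and all other coordinates zero.*

**Proof.** (a) Varying only $w_j$ in (16) shows that $w_j$ is the projection of $\zeta_j$ onto the ball of radius $p_j$.

(b) By (a), $w_j=0$. Suppose that $p_j>0$. Choose a unit vector $e$ with $\langle e,\zeta_i\rangle=\|\zeta_i\|$. Let $h$ have block $i$ equal to $(1,e)$, block $j$ equal to $(-1,0)$, and all other blocks zero. With $y=T(u)$, we have $y+p_jh\in Y$, so (16) gives $\langle u,h\rangle\le\langle G(y),h\rangle$. Since $(Sp)_j-(Sp)_i\ge p_i+p_j$,
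$$
0\le\alpha_i+\|\zeta_i\|=\langle u,h\rangle\le p_i+\langle w_i,e\rangle-p_j-2(p_i+p_j)\le-3p_j<0,
$$
a contradiction.

(c) At the indicated point $y$, the vector $\bar z-G(y)$ has all scalar components equal to $-2$ and all vector components zero. So (16) holds with equality. $\square$

From now on, $\Phi$ is given by (15) with this $T$ and $\beta=R/(6\sqrt K)$. Since $\|\bar z\|^2=16K+1$, the point $z=\beta Q\bar z$ belongs to $B_R$. If $z\in X$ and the $\alpha_{K+1}$-coordinate of $Q^*\widehat x$ is zero, then Lemma 3(c) gives
$$
\epsilon_{\rm vi}(\widehat x|\Phi,X)\ge\langle\Phi(z),\widehat x-z\rangle=\rho\beta=\tfrac14\bar\sigma\Big(\frac R{3\sqrt K}\Big)\ge\tfrac1{36}\bar\sigma\Big(\frac R{\sqrt K}\Big). \tag{17}
$$
It remains to choose $X$ and $Q$ so that these two conditions hold. We select the orthonormal columns of $Q$ during the run. The assumption $n\ge2d$ leaves room for all the orthogonality requirements below.

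**5°. Proof of (ii).** Let $X=B_R$, with any fixed LMO. Every new column is chosen orthogonal to all evaluation points submitted so far. When the $t$-th point $x^t$ is submitted, select the column corresponding to $\alpha_t$.

Then $u=Q^*x^t/\beta$ is already determined: it has all $\zeta_j=0$, and $\alpha_j=0$ for $j\ge t$. By Lemma 3(a), and Lemma 3(b) with $i=t$, the vector $T(u)$ is supported on the scalar coordinates of blocks $1,\dots,t$. Hence $\Phi(x^t)$ depends only on columns already selected, and we return it.

When the method stops, select the remaining columns orthogonal to $\widehat x$ as well. They include the column for $\alpha_{K+1}$, so (17) applies.

**6°. Proof of (iii).** For $1\le k,i\le K$, let $v_{k,i}\in\mathbf R^d$ have
$$
\alpha_1=\dots=\alpha_k=-4,\qquad\zeta_k=4\sqrt K\,e_i,
$$
and all other coordinates zero, where $e_i$ is the $i$-th basis vector of $\mathbf R^K$. List these points lexicographically as $v^1,\dots,v^{K^2}$. Since $\|v^t\|^2\le32K$, the set
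$$
X=\beta Q\,\mathrm{conv}\{v^1,\dots,v^{K^2},\bar z\}
$$
lies in $B_R$ and contains $z$. Its LMO returns the first minimizer in this list. Every new column of $Q$ is now chosen orthogonal to all linear forms submitted so far.

*Calls to the LMO.* When the $t$-th form $\eta^t$ is submitted, select the missing columns for the support of $v^t$. The vector $Q^*\eta^t$ is supported on the union of the supports of $v^1,\dots,v^{t-1}$. On these coordinates, the points $v^t,\dots,v^{K^2},\bar z$ all coincide. Therefore the first minimizer is among $\beta Qv^1,\dots,\beta Qv^t$, and it does not depend on columns selected later.

*Evaluations of $\Phi$.* Suppose that an evaluation point $x$ is submitted after $t$ calls to the LMO, where $v^t=v_{k,i}$. By induction, the history so far is that of a genuine instance, obtained by completing $Q$ according to our rule. By 2°, $x=\beta Qu$ with $u\in\mathrm{conv}\{v^1,\dots,v^t\}$. The blocks of $u$ with index larger than $k$ vanish. If $\theta_l$ is the weight of $v_{k,l}$ in $u$, then by the Cauchy inequality
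$$
\alpha_k+\|\zeta_k\|=-4\sum_{l=1}^K\theta_l+4\sqrt K\Big(\sum_{l=1}^K\theta_l^2\Big)^{1/2}\ge0 .
$$
By Lemma 3(a) and (b), $T(u)$ is supported on the union of the supports of $v^1,\dots,v^t$. So $\Phi(x)$ depends only on columns already selected, and we return it.

When the method stops, complete $Q$. All answers are valid for the resulting instance. By 2°, $\widehat x\in\beta Q\,\mathrm{conv}\{v^1,\dots,v^{K^2}\}$. Hence the $\alpha_{K+1}$-coordinate of $Q^*\widehat x$ is zero, and (17) applies. $\square$

### A.4 Proof of Proposition 2

Put $\epsilon=\bar\sigma(R/\sqrt K)$ and $L=4\epsilon K/R^2$. For a convex function with $L$-Lipschitz gradient on $X\subset B_R$, Conditional Gradient finds a point where the strong gap of the gradient is at most $\epsilon$ in $O(1+LR^2/\epsilon)=O(K)$ calls to the LMO [13, Theorem 2]. Applied to $\langle\xi,\cdot\rangle+\frac L2\|\cdot-x\|^2$, it yields $x^+=P(x,\xi)\in X$ with
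$$
\langle\xi,x^+-z\rangle\le\tfrac L2\big[\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2\big]+\epsilon\qquad\forall z\in X. \tag{18}
$$
Starting from any LMO answer $x_1$, set $z_t=P(x_t,\Phi(x_t))$ and $x_{t+1}=P(x_t,\Phi(z_t))$ for $t\le K$. Put $\Delta_t=\Phi(z_t)-\Phi(x_t)$.

Add (18) for $x_{t+1}$ with test point $z$ to (18) for $z_t$ with test point $x_{t+1}$. Using $\langle\Delta_t,z_t-x_{t+1}\rangle\le\frac1{2L}\|\Delta_t\|^2+\frac L2\|z_t-x_{t+1}\|^2$, we obtain
$$
\langle\Phi(z_t),z_t-z\rangle\le\tfrac L2\big[\|x_t-z\|^2-\|x_{t+1}-z\|^2\big]+\Big[\tfrac1{2L}\|\Delta_t\|^2-\tfrac L2\|z_t-x_t\|^2\Big]+2\epsilon .
$$
The second bracket is at most $\frac1L\|\Delta_t\|^2-\langle\Delta_t,z_t-x_t\rangle$, which is at most $\epsilon/4$ by (6). Averaging over $t$ and using monotonicity, we find that $\widehat x=\frac1K\sum_tz_t$ satisfies
$$
\epsilon_{\rm vi}(\widehat x|\Phi,X)\le\frac{2LR^2}K+\frac94\epsilon\le11\epsilon.\qquad\square
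$$

## References

1. J. Abernethy, J.-K. Wang. On Frank-Wolfe and equilibrium computation. NeurIPS, 2017.
2. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
3. K. Asgari, M. J. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127.
4. F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.* 25, 2015.
5. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
6. B. Cox, A. Juditsky, A. Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444.
7. N. Doikov, Yu. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Math. Program.* 198, 2023.
8. K.-H. Giang-Tran, S. Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275.
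9. G. Gidel, T. Jebara, S. Lacoste-Julien. Frank-Wolfe algorithms for saddle point problems. arXiv:1610.07797.
10. T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
11. N. He, Z. Harchaoui. Semi-proximal Mirror-Prox for nonsmooth composite minimization. NeurIPS, 2015.
12. M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.
13. M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
14. Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
15. A. Juditsky, A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. arXiv:1312.1073.
16. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
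17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.
19. Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152, 2015.
20. Yu. Nesterov, L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* 31, 2011.
21. R. Rahimi Baghbadorani, P. Mohajerin Esfahani, S. Grammatico. A Frank-Wolfe algorithm for strongly monotone variational inequalities. arXiv:2510.03842.
22. M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375.
23. K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. arXiv:2010.01848.
24. J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.
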